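# Realizability of beliefs corrected by linear response in the mean-field and Bethe approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raymond and Ricci-Tersenghi modified the naive mean field (NMF) and Bethe approximations for Ising models so that beliefs agree with linear response. We ask whether the resulting estimates, for all spins and all pairs, are the marginals of one probability distribution. For ferromagnets, on any graph and at any temperature, we prove that they are in two cases. The first is corrected NMF (adaptive TAP) with non-negative fields and magnetizations. The second is corrected Bethe with equal magnetizations and non-negative edge correlations. Both require the constraint on the self-response, and the distribution can be sampled exactly. For arbitrary signs and fields, each scheme with this constraint has a realizable solution when the operator norm of the couplings is below an explicit constant, independent of system size. Counterexamples show that realizability can fail without the constraint, under frustration, and for Bethe in non-uniform positive fields.

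## I. Introduction

Variational methods return pseudo-marginals, which need not come from any joint distribution. For the Bethe approximation this failure already occurs on a triangle [6], [7]. Deciding whether given pair statistics are realizable is NP-complete [8], so methods that seek global consistency usually impose necessary conditions only, such as positive semidefiniteness or cycle inequalities [9], [10].

Raymond and Ricci-Tersenghi [1]–[3] impose a different kind of consistency: beliefs must agree with linear response (LR). Their constraint on the self-response turns NMF into the adaptive TAP equations of Opper and Winther [4]. At the Bethe level it was also proposed by Yasuda and Tanaka [5]. The output is an estimate for every pair of spins. To our knowledge, whether these estimates are jointly realizable has not been asked. We show that on large classes of models the $N$ self-response constraints imply every inequality of the marginal polytope.

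The constructions draw on known ideas. Generating binary variables with linear conditional means is due to Qaqish [11]. It works only if those means stay in range, and our contribution is an ordering of the spins that guarantees this. When the inverse response matrix is diagonally dominant, as for a homogeneous ferromagnetic lattice in zero field, the noisy voter (linear Glauber) model already has covariances of the required form [12]. Dominance can fail on inhomogeneous graphs, even stars, and we do not assume it. At weak coupling we use signs of Gaussian variables with Krivine's sine correction [13].

### A. Constrained approximations and linear response

The model has spins $\sigma_i=\pm1$, a set $I$ of coupled pairs, and Hamiltonian
$$\mathcal H(\sigma)=-\sum_{ij\in I}J_{ij}\sigma_i\sigma_j-\sum_{i=1}^N H_i\sigma_i .$$
An approximation supplies magnetizations $m_i\in(-1,1)$ and a response matrix $\chi$, and hence the estimates
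$$b_i=\frac{1+m_i\sigma_i}{2},\qquad b^{LR}_{ij}=b_ib_j+\frac{\chi_{ij}\sigma_i\sigma_j}{4}\quad(i\ne j).\tag{1}$$
Write
$$K=\chi^{-1}=\Lambda-A,$$
where $\Lambda$ is diagonal and the matrix $A$ of *effective couplings* has zero diagonal. Solutions must have a positive definite Hessian, which is equivalent to $K\succ0$. The *diagonal constraint* is
$$\chi_{ii}=v_i:=1-m_i^2 .\tag{2}$$
Given (2), the identity $(K\chi)_{ii}=1$ and positive definiteness imply
$$\Lambda_i=\frac{1+\sum_jA_{ij}\chi_{ij}}{v_i},\qquad \Lambda_i\ge \frac1{v_i}\ge1 .\tag{3}$$

Throughout, $\|\cdot\|$ is the operator norm. Absolute values and the sign $\ge$ apply entrywise to vectors and matrices. We use the odd increasing function
$$g(x)=\frac{x}{1-x^2}-\operatorname{atanh}x .$$

### B. Saddle-point equations and effective couplings

The equation of [1] for the magnetizations is
$$H_i=\operatorname{atanh}m_i+E_i,\qquad E_i=L_i-\lambda_im_i-\sum_jJ_{ij}m_j ,\tag{4}$$
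where $\lambda_i$ is the multiplier for (2). We eliminate it using (3).

*1) NMF.* Here $L_i=0$, $A=J$ and $\Lambda_i=1/v_i-\lambda_i$, so
$$E_i=(\Lambda_i-1/v_i)\,m_i-\sum_jJ_{ij}m_j .\tag{5}$$
We call this scheme **N1**.

*2) Bethe.* Each edge carries a strictly positive belief
$$b_{ij}=b_ib_j+\frac{C_{ij}\sigma_i\sigma_j}{4}\ \propto\ \exp(\theta_{ij}\sigma_i\sigma_j+u_{ij}\sigma_i+u_{ji}\sigma_j).$$
The effective couplings vanish off $I$, and on $I$
$$A_{ij}=J_{ij}+G_{ij}-\theta_{ij},\qquad G_{ij}=\frac{C_{ij}}{v_iv_j-C_{ij}^2}.\tag{6}$$
With sums over the neighbours of $i$, the remaining terms are $\Lambda_i=(1+\sum_jC_{ij}G_{ij})/v_i-\lambda_i$ and $L_i=\sum_j(u_{ij}+\theta_{ij}m_j-\operatorname{atanh}m_i)$. Therefore
$$E_i=\sum_j\Big[u_{ij}-\operatorname{atanh}m_i+(\theta_{ij}-J_{ij})m_j+\frac{m_i}{v_i}\big(A_{ij}\chi_{ij}-G_{ij}C_{ij}\big)\Big].\tag{7}$$
There are two ways to fix $C$:

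- **B1** imposes only (2). Then $\theta_{ij}=J_{ij}$, so $A_{ij}=G_{ij}$.
- **B2** imposes (2) and the *off-diagonal constraint* $C_{ij}=\chi_{ij}$ on $I$.

Every positive pair belief satisfies $|C_{ij}|\le v_i$ and $|u_{ij}-\operatorname{atanh}m_i|\le|\theta_{ij}|$. It also satisfies
$$1-e^{-4\theta_{ij}}\le 4G_{ij}\le e^{4\theta_{ij}}-1 .\tag{8}$$
To see (8), put $P=b_{++}b_{--}$, $Q=b_{+-}b_{-+}$ and $x=b_{+-}+b_{-+}$. Then $P/Q=e^{4\theta_{ij}}$, $C_{ij}=4(P-Q)$ and $v_iv_j-C_{ij}^2=16\,(xP+(1-x)Q)$.

For any $m$ and $A$ there is a unique matrix $\chi(m,A)\succ0$ that obeys (2) and has effective couplings $A$. As in covariance selection [14], it is the maximizer of the strictly concave function $\sum_{i<j}A_{ij}\chi_{ij}+\frac12\log\det\chi$ at fixed diagonal. It is continuous in $(m,A)$ by the implicit function theorem. In particular, at $H=0$ the schemes N1 and B1 each have exactly one unmagnetized ($m=0$) solution, with $A_{ij}=J_{ij}$ and $A_{ij}=\frac12\sinh 2J_{ij}$ respectively.

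### C. Realizability

Call $(m,\chi)$ *realizable* if one distribution on $\{\pm1\}^N$ has all the marginals (1). For B2 these include the variational beliefs $b_{ij}$. Our first result does not refer to any scheme.

**Theorem 1.** *Let $\chi\succ0$ satisfy (2). Then $(m,\chi)$ is realizable under any one of the following conditions.*

- *(a) $A\ge0$, and $K(m-c\mathbf 1)\ge0$ for some $c\in[-1,1)$.*
- *(b) $M:=\operatorname{diag}(r_i\Lambda_i)-|A|$ is positive semidefinite, where $r_i=\frac{1-|m_i|}{1+|m_i|}$.*
- *(c) $\|A\|\le1/8$.*

*In each case exact samples cost $O(N^2)$ real operations, after $O(N^3)$ preparation.*

At $m=0$, condition (b) covers every walk-summable Gaussian model in the sense of [15]. So the correlation matrix of such a model is always that of a system of $\pm1$ spins.

**Theorem 2 (ferromagnets).** *Let $J_{ij}>0$ on $I$.*

- *N1: If $H\ge0$, a solution with $m\ge0$ exists, and every such solution is realizable.*
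- *B1: Every solution with $m_1=\dots=m_N$ is realizable.*
- *B2: Every solution with $m_1=\dots=m_N$ and $C\ge0$ is realizable. At $H=0$ this includes the unmagnetized branch for couplings $\beta J$, followed continuously from $\chi=\mathrm{Id}$ at $\beta=0$ for as long as it exists.*

**Theorem 3 (weak coupling).** *Let $N$, the fields and the signs of the couplings be arbitrary.*

- *N1: If $\|J\|\le1/8$ or $\||J|\|\le1/4$, solutions exist and all are realizable.*
- *B1: The same holds if $\|J\|\le1/10$.*
- *B2: A realizable solution exists if $\|J\|\le1/14$.*

The last item is also a partial answer to the existence question raised in [3].

**Theorem 4 (limits).**

1. *Without (2), the Bethe edge beliefs of a ferromagnetic triangle at $H=0$ can be unrealizable, with or without the off-diagonal constraint.*
2. *Fix a graph, the signs of its couplings, and $H=0$. The unmagnetized solution of N1, or of B1, is realizable for all coupling strengths if and only if no cycle is frustrated.*
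3. *For every $J_{12}>1/4$, N1 has an unrealizable solution on two spins in suitable opposite fields. Hence the constant $1/4$ in Theorem 3 is optimal.*
4. *For each of B1 and B2 there is a ferromagnet in positive fields that has an unrealizable solution with all $m_i>0$ and all $C_{ij}>0$.*

## II. Implementation

### A. Sequential scheme

Fix a site $k$, and let a prime denote its deletion from $m$ and $\chi$. The pair $(m',\chi')$ still obeys (2), and $K'=(\chi')^{-1}$ is the Schur complement
$$K'_{ij}=K_{ij}-A_{ik}A_{kj}/\Lambda_k .\tag{9}$$
Define
$$\mu_k(\sigma')=m_k+\frac1{\Lambda_k}\sum_{j\ne k}A_{kj}(\sigma_j-m_j).\tag{10}$$
Call $k$ *removable* if $|\mu_k|\le1$ for every configuration $\sigma'$.

Suppose $k$ is removable and $\sigma'$ realizes $(m',\chi')$. Draw $\sigma_k$ with conditional mean $\mu_k(\sigma')$. Its mean is $m_k$, and for $i\neq k$
$$\operatorname{Cov}(\sigma_k,\sigma_i)=\frac1{\Lambda_k}\sum_{j\ne k}A_{kj}\chi_{ji}=\chi_{ki},$$
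because $(K\chi)_{ki}=0$. The term $j=i$ uses $\operatorname{Var}\sigma_i=\chi_{ii}$, which is the constraint (2). Thus $\sigma$ realizes $(m,\chi)$.

By induction on $N$, it suffices to show that each of (a) and (b) provides a removable site and survives its deletion.

**Proof of Theorem 1(a).** Since $A\ge0$, the extremes of $\mu_k$ occur at $\sigma'=\pm\mathbf 1$, where
$$\Lambda_k\big(1-\mu_k(\mathbf 1)\big)=[K(\mathbf 1-m)]_k,\qquad \Lambda_k\big(1+\mu_k(-\mathbf 1)\big)=[K(\mathbf 1+m)]_k .$$
The vector $\mathbf 1-m$ is positive and $(\mathbf 1-m)^TK(\mathbf 1-m)>0$. So the first quantity is positive for some $k$. The second is then non-negative at the same $k$, by the hypothesis and the identity
$$(1-c)(\mathbf 1+m)=(1+c)(\mathbf 1-m)+2(m-c\mathbf 1).$$
Hence $k$ is removable.

By (9), $A'\ge0$. Also, for any vector $x$,
$$(K'x')_i=(Kx)_i+\frac{A_{ik}}{\Lambda_k}(Kx)_k .$$
Taking $x=m-c\mathbf 1$ shows that (a) is inherited. ∎

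**Proof of Theorem 1(b).** Let $w_i=1+|m_i|$. Since $w^TMw\ge0$, some $k$ has $(Mw)_k\ge0$, that is,
$$\sum_j|A_{kj}|(1+|m_j|)\le\Lambda_k(1-|m_k|).$$
Then $|\mu_k-m_k|\le1-|m_k|$, so $k$ is removable.

Let $S\succeq0$ be the Schur complement of $M$ at $k$, and let $M'$ be the matrix in (b) built from $(m',K')$. Using (9) and $r_i,r_k\le1$,
$$S_{ii}=r_i\Lambda_i-\frac{A_{ik}^2}{r_k\Lambda_k}\le M'_{ii},\qquad S_{ij}=-|A_{ij}|-\frac{|A_{ik}A_{kj}|}{r_k\Lambda_k}\le M'_{ij}\le0\quad(i\ne j).$$
Therefore $x^TM'x\ge|x|^TM'|x|\ge|x|^TS|x|\ge0$ for all $x$, and (b) is inherited. ∎

The algorithm is Gaussian elimination with a removable site as each pivot, followed by sampling from (10) in reverse order.

When $m=0$ and $A\ge0$, this is a copying process. Spin $k$ copies an earlier spin $j$ with probability $A_{kj}/\Lambda_k$, evaluated at its elimination step, and otherwise takes a fresh random value. By the same induction, $\chi_{ij}$ is exactly the probability that $i$ and $j$ descend from the same fresh value.

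### B. Weak coupling regime

Assume $\|A\|\le1/8$. For $j\ne i$ we have $\Lambda_j\chi_{ji}=(A\chi)_{ji}$, so
$$\sum_{j\ne i}\Lambda_j^2\chi_{ij}^2\le\frac1{64}\Big(v_i^2+\sum_{j\ne i}\chi_{ij}^2\Big).$$
With (3) this gives the row bound
$$\sum_{j\ne i}\Big(\frac{\chi_{ij}}{v_iv_j}\Big)^2\le\frac1{63}.\tag{11}$$

**Proof of Theorem 1(c).** Put $\ell_i=1-|m_i|\ge v_i/2$. Let $W_{ij}=\chi_{ij}/(\ell_i\ell_j)$ for $i\ne j$, and $W_{ii}=0$. By (11), $\sum_jW_{ij}^2\le16/63$.

To bound $\|W\|$, use
$$\chi=\Lambda^{-1}+\Lambda^{-1}(A+A\chi A)\Lambda^{-1}.$$
By (3), $\|\chi\|\le8/7$, so $A\chi A$ is positive semidefinite with norm at most $1/56$. Its off-diagonal part is a difference of two such matrices, and obeys the same norm bound. Since $\Lambda_i\ell_i\ge1/2$,
$$\|W\|\le4\Big(\frac18+\frac1{56}\Big)=\frac47 .$$

Let $\Sigma$ have unit diagonal and off-diagonal entries $\sin(\pi W_{ij}/2)$. Use $|\sin x-x|\le|x|^3/6$, and bound the norm of the remainder by its largest absolute row sum:
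$$\|\Sigma-\mathrm{Id}\|\le\frac{2\pi}7+\frac{\pi^3}{48}\Big(\frac{16}{63}\Big)^{3/2}<0.99 .$$
So $\Sigma$ is the covariance of a centred Gaussian vector. Its signs $\tau_i$ satisfy $\mathbb E\,\tau_i\tau_j=\frac2\pi\arcsin\Sigma_{ij}=W_{ij}$ for $i\ne j$.

Given $\tau$, draw the spins independently with means $m_i+\ell_i\tau_i\in[-1,1]$. They have means $m_i$ and covariances $\ell_i\ell_jW_{ij}=\chi_{ij}$. ∎

**Proof of Theorem 3.**

*N1.* A solution exists for all $J$ and $H$. Given $m$, take $\Lambda$ from $\chi(m,J)$ and define $\tilde m$ by
$$\operatorname{atanh}\tilde m_i+(\Lambda_i-1/v_i)\,\tilde m_i=H_i+\sum_jJ_{ij}m_j .\tag{12}$$
By (3), this is a continuous self-map of the box $|m_i|\le\tanh(|H_i|+\sum_j|J_{ij}|)$. Brouwer's theorem gives a fixed point, which solves (4) and (5).

If $\|J\|\le1/8$, condition (c) applies. If $\||J|\|\le1/4$, condition (b) applies, because $r_i\Lambda_i\ge(1+|m_i|)^{-2}>1/4$.

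*B1.* By (8), $4|A_{ij}-J_{ij}|\le\sum_{n\ge2}|4J_{ij}|^n/n!$. Also $\sum_j|J_{ij}|^n\le\|J\|^n$ for $n\ge2$. Bounding $\|A-J\|$ by row sums gives, for every $m$,
$$\|A\|\le\tfrac14\big(e^{4\|J\|}-1\big)<\tfrac18 .$$
So every solution is realizable by (c).

For existence, note that $m$ determines $C$, $A$ and $\chi$ continuously. Each term of (7) is bounded uniformly in $m$, by (8), the two bounds preceding it, and (11). Thus $m\mapsto\tanh(H-E)$ maps a closed box inside $(-1,1)^N$ into itself, and has a fixed point.

*B2.* Let $\mathcal A$ be the compact convex set of symmetric matrices supported on $I$ with norm at most $1/8$. Given $m$ and $A\in\mathcal A$, put $\chi=\chi(m,A)$ and $C_{ij}=\chi_{ij}$ on $I$. The edge beliefs are positive, since $|W_{ij}|<1$.

By (11), each row of $4G$ has Euclidean norm at most $4\sqrt{63}/62<0.513$. Inverting (8) gives $4|G_{ij}-\theta_{ij}|\le\sum_{n\ge2}|4G_{ij}|^n/n$. Therefore
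$$\|G-\theta\|\le\tfrac14\big(-\log(1-0.513)-0.513\big)<0.052 .$$
As $1/14+0.052<1/8$, we have $J+G-\theta\in\mathcal A$. The terms of (7) are again uniformly bounded. So the continuous map
$$(m,A)\mapsto\big(\tanh(H-E),\ J+G-\theta\big)$$
preserves the product of a closed box with $\mathcal A$. A fixed point solves B2 and is realizable by (c). ∎

### C. Strong coupling regime

**Proof of Theorem 2.**

*N1.* When $J,H\ge0$, the map (12) preserves $m\ge0$, which gives existence. Equations (4) and (5) can be written as
$$(Km)_i=H_i+g(m_i).$$
The right side is non-negative, so (a) holds with $c=0$.

*B1.* By (8), $A=G\ge0$. Condition (a) holds with $c$ equal to the common magnetization.

*B2.* It is again enough to show $A\ge0$. On an edge write $v_i=v_j=v$ and $C_{ij}=\rho v$, with $0\le\rho<1$. Bernoulli's inequality $1+x/v\le(1+x)^{1/v}$ gives
$$\theta_{ij}=\frac14\log\Big(1+\frac{4\rho}{v(1-\rho)^2}\Big)\le\frac{\operatorname{atanh}\rho}{v}\le\frac{\rho}{v(1-\rho^2)}=G_{ij}.$$
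Hence $A\ge J$ by (6).

On the unmagnetized branch, $A_{ij}=\beta J_{ij}+g(C_{ij})$. Near $\beta=0$ the matrix $X=\chi-\mathrm{Id}$ is small and satisfies $X=\beta J+O(\|X\|^2)$. So $C_{ij}>0$ on $I$ for small $\beta>0$.

Suppose some $C_{ij}$ first vanishes at a positive $\beta$. There $A\ge\beta J$, and $K\succ0$ gives the convergent expansion $\chi=\sum_{n\ge0}(\Lambda^{-1}A)^n\Lambda^{-1}$. Thus $C_{ij}\ge A_{ij}/(\Lambda_i\Lambda_j)>0$, a contradiction. ∎

On a connected graph with a cycle, this B2 branch cannot reach zero temperature. Indeed $\mathbf 1^TK\mathbf 1\ge1/\chi_{11}=1$, which by (3) reads
$$\sum_{ij\in I}\big(\beta J_{ij}+g(C_{ij})\big)(1-C_{ij})\le\frac{N-1}2 .$$
As $\beta\to\infty$ this forces $C_{ij}\to1$. Since $(1-C)g(C)\to1/2$, it would follow that $|I|\le N-1$.

### D. Counterexamples

We prove the four parts of Theorem 4 in turn.

*1) No diagonal constraint.* Unmagnetized spins obey $C_{12}+C_{13}-C_{23}\le1$. This fails for $C_{12}=C_{13}=a=0.99$ and $C_{23}=b=0.97$. Standard Bethe returns these values when $J_{ij}=\operatorname{atanh}C_{ij}$.

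With only the off-diagonal constraint, as in [2], we have $\lambda_i=0$. The same values of $C$ then require $\Lambda_1=99.5025\ldots$ and $\Lambda_2=\Lambda_3=66.1717\ldots$. For $z>0$ put $s=2b+1/z$, and complete $\chi_{ij}=C_{ij}$ by
$$\chi_{11}=1/\Lambda_1+2a^2/s,\qquad\chi_{22}=\chi_{33}=b+1/z .$$
This matrix is positive definite. Its inverse has $K_{11}=\Lambda_1$ and
$$2K_{22}=z+\frac1s+\frac{2a^2\Lambda_1}{s^2},\qquad A_{12}=\frac{a\Lambda_1}{s},\qquad A_{23}=z-K_{22}.$$
The first expression increases to infinity with $z$. At $z=80.6$ it is less than $132.3$, which is less than $2\Lambda_2$. So $K_{22}=\Lambda_2$ for some $z>80.6$. There
$$A_{12}>50.4>g(a)=47.10\ldots,\qquad A_{23}>14.4>g(b)=14.32\ldots$$
The couplings $J_{ij}=A_{ij}-g(C_{ij})$ are therefore positive, and all the equations hold at $H=0$. ∎

*2) Frustration.* If no cycle is frustrated, flipping a set of spins reduces the claim to Theorem 2.

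For the converse, let $Y\succeq0$ have unit diagonal. From $\operatorname{tr}KY\ge0$ and $\operatorname{tr}K\chi=N$, any unmagnetized solution satisfies
$$\sum_{i<j}A_{ij}(Y_{ij}-\chi_{ij})\le N/2 .\tag{13}$$
Take a frustrated cycle of length $n$ with signs $s_e$. Place unit vectors on its sites at successive angles $\pi/n$, reversed where the signs require, and arbitrary unit vectors elsewhere. Their Gram matrix has $s_eY_e=\cos(\pi/n)$ on every edge of the cycle.

Choose the couplings so that $|A_e|=\beta$ on the cycle and $|A_e|=1$ on the other edges. Then (13) gives
$$\sum_{e\in\text{cycle}}s_e\chi_e\ge n\cos(\pi/n)-O(1/\beta)>n-2$$
for large $\beta$. Every spin configuration violates an edge of the cycle, so a realizable $\chi$ has sum at most $n-2$. ∎

This applies to the triangular antiferromagnet studied in [1]. Take a torus whose side is a multiple of three, and an unmagnetized solution of N1, B1 or B2 with a common edge value $\chi_e\le0$. In all three schemes $A_e\le J<0$. Using the $120^\circ$ configuration in (13),
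$$\chi_e\le-\frac12+\frac1{6|J|}.$$
For $J<-1$ this is below $-1/3$, the least possible average correlation on a triangle of spins.

*3) Opposite fields.* Take $m_1=-m_2=m\in(0,1)$ and $v=1-m^2$. Set $\chi_{12}=\rho v$, where $\rho\in(0,1)$ solves $\rho/(1-\rho^2)=J_{12}v$. This solves N1 for the fields $H_1=-H_2>0$ given by (4). With $r=(1-m)/(1+m)$,
$$b^{LR}_{12}(-,+)=\frac v4(r-\rho),\qquad\frac r{1-r^2}=\frac v{4m}.$$
The estimate is negative exactly when $4mJ_{12}>1$. Such an $m$ exists whenever $J_{12}>1/4$. ∎

*4) Bethe in positive fields.* We first construct an unrealizable ferromagnetic solution without regard to the signs of the fields, and then raise the fields by attaching triangles.

**The base model.** Fix $m_a>m_b$, both close to $1$, and choose
$$(1-m_a)(1+m_b)<\chi_{ab}<\sqrt{v_av_b}.$$
Then $b^{LR}_{ab}(-,+)<0$. Let $(X_a,X_b)$ be Gaussian with variances $v_a,v_b$ and covariance $\chi_{ab}$. Put $\Gamma=\chi_{ab}/(v_av_b-\chi_{ab}^2)$ and $V=\operatorname{Var}(X_a+X_b)$.

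Add $n$ sites of magnetization $m_b$, with $X_k=\eta(X_a+X_b)+\xi_k$. Here the $\xi_k$ are independent Gaussians of variance $w$, and
$$\eta=\Big(\frac{\Gamma v_b}{n+\Gamma V}\Big)^{1/2},\qquad w=v_b-\eta^2V .$$
The covariance $\chi$ of $X$ obeys (2). It has $A_{ab}=\Gamma-n\eta^2/w=0$, and its only non-zero effective couplings are $A_{ka}=A_{kb}=\eta/w$.

Let $n$ be large. For B1, choose the small positive $C_{ij}$ with $G_{ij}=A_{ij}$, and put $J=\theta$. For B2, put $C_{ij}=\chi_{ij}=O(\eta)$, so that (6) and (8) give $J_{ij}=\eta/w+O(\eta^2)$. In both cases the edge beliefs and couplings are positive, and (4) defines the fields.

**Gluing.** Two solutions can be joined at a site where their magnetizations agree, by making the two Gaussian vectors conditionally independent given that coordinate. This preserves $\chi$ and $A$ within each part and creates no new effective couplings. By (7), the two values of $E$ at the shared site add.

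It therefore suffices to find a ferromagnetic triangle $\{0,1,2\}$ with prescribed $m_0$ close to $1$, with $E_0>0$ and $H_1,H_2>0$. Attaching enough copies to each base site makes every field positive and leaves $\chi_{ab}$ unchanged.

**The triangle for B1.** Give all three sites magnetization $m_0$, and all edges $C_{ij}=\rho v_0$. Then $\chi_{ij}=Rv_0$, where
$$\frac{R}{(1-R)(1+2R)}=\frac{\rho}{1-\rho^2}.$$
As $\rho\to1$, we have $(1-R)/(1-\rho)\to2/3$ and $u_{ij}\to\frac12\operatorname{atanh}m_0$. By (7), at all three sites
$$E_i\to\frac{m_0}{3v_0}-\operatorname{atanh}m_0 ,$$
which is positive for $m_0$ close to $1$.

**The triangle for B2.** Put $\delta=G-A=\theta-J$. Then (7) becomes
$$E_i=\sum_j\big[u_{ij}-\operatorname{atanh}m_i+\delta_{ij}(m_j-m_iC_{ij}/v_i)\big].$$
Choose
$$m_1=m_2=\tfrac12m_0+y,\qquad C_{01}=C_{02}=\tfrac12v_0,\qquad C_{12}=\rho v_1 .$$
Under $b_{01}$, the conditional mean of $\sigma_1$ is $y+\sigma_0/2$.

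First take $y=0$, so that $v_1-v_0/4=3/4$. For $\rho$ near $1$ the matrix $\chi$ is positive definite, and
$$u_{10}=0,\quad\theta_{01}=\operatorname{atanh}\tfrac12,\quad G_{01}=\tfrac23,\quad A_{01}=\frac1{2v_1(1+\rho)-v_0}.$$
As $\rho\to1$, both $A_{01}$ and $\delta_{01}$ tend to $1/3$, which is less than $\theta_{01}$. By (9), $\delta_{12}=A_{01}^2/\Lambda_0$ stays bounded, while $\theta_{12}\to\infty$. So all couplings are positive. Also $u_{12}\to\frac12\operatorname{atanh}m_1$ and $m_0-m_1C_{01}/v_1=3m_1/(2v_1)$, which gives
$$H_1=H_2\to\tfrac12\,g(m_1)>0 .$$

Now fix $\rho$ near $1$ and vary $y$:
$$E_0=\frac12\log\frac{1-(y+\frac12)^2}{1-(y-\frac12)^2}+2\delta_{01}y=-2A_{01}y+O(y^2).$$
A small negative $y$ makes $E_0>0$ and preserves the other strict inequalities. ∎

## III. Conclusion

The diagonal constraint of [1] improves the accuracy of local estimates. We have shown that it also makes them globally consistent, for the ferromagnetic solutions of Theorem 2 at any temperature and for the weakly coupled solutions of Theorem 3 at any size. In the ferromagnetic case the realizing distribution is an explicit product of conditionals. It can therefore serve as a Monte Carlo proposal, or as a trial distribution in the Gibbs bound on the free energy.

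Larger regions do not strengthen this guarantee. In non-uniform positive fields, the non-negative solutions of adaptive TAP for a ferromagnet are always realizable, while both Bethe schemes can assign a negative probability to an uncoupled pair.

Two questions remain open. The best operator-norm constant for N1 lies between $1/8$ and $1/4$. We also do not know whether the edge beliefs of B2, taken without the uncoupled pairs, are always realizable for ferromagnetic solutions with positive fields, magnetizations and edge correlations.
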